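\documentclass[10pt, oneside]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bbm,parskip,natbib,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assume}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Existence and non-existence of Nash equilibria under multiplicative relative performance criteria in incomplete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}{\footnotesize
We study the $N$-player game of multiplicative relative performance when the common market is incomplete. For power utilities with risk aversions $r_i\neq1$ above the usual threshold, the complete-market equilibrium gives player $i$ a wealth proportional to $Z^{-\pi_i}$, where $Z$ is the martingale density. We show that the signs of the exponents $\pi_i$ govern existence in incomplete markets with continuous prices. If all are positive, an equilibrium exists on any filtration, provided some martingale density satisfies $\Ex[Z^{1-\pi_i}]<\infty$ for all $i$. When all $r_i>1$, the existence of a martingale measure suffices. If one exponent is negative, there is a Brownian market with bounded market price of risk and no equilibrium. Equilibria can also form a continuum. Beyond power utilities a different obstruction appears. We construct two smooth utilities, with marginal utilities uniformly close to powers in ratio and with relative risk aversions above one but unbounded, and a market with one bounded stock with jumps, in which no equilibrium exists: it would give a strong solution of Tsirelson's equation.
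}\end{abstract}

\section{Introduction}

This paper asks when competition in relative performance leads to a Nash equilibrium if the market is incomplete. There are $N$ agents who trade the same assets up to time $T$, and agent $i$ maximizes
\begin{equation}\label{eq:game}
\Ex\big[U_i(R^i_T)\big],\quad\text{where}\quad R^i=\frac{X^i}{\prod_{j\neq i}(X^j)^{\mu_i}},\quad \mu_i=\frac{\lambda_i}{N-1},\quad\lambda_i\in[0,1].
\end{equation}

Our starting point is \cite{tanana}, who treats \eqref{eq:game} in complete semimartingale markets. Completeness reduces the game to inverting a map of $\R^N$. She inverts it when the relative risk aversions are nearly constant, or when they are bounded and the $\lambda_i$ are small. For constant relative risk aversions $r_i>\mu_i/(1+\mu_i)$ her equilibrium is
\begin{equation}\label{eq:complete}
X^i_T=x^i_0\,Z_T^{-\pi_i}\big/\Ex[Z_T^{1-\pi_i}],
\end{equation}
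with a vector $\pi$ that depends only on the preferences. The log-normal case is due to \cite{lz}. Competition can make $\pi_i$ negative, so that player $i$ bets against the market. We call such a player a \emph{contrarian}.

For criteria of additive form, \cite{bg} handle general semimartingale markets by using the linearity of the benchmark. No such reduction is available for \eqref{eq:game}. Already for power utilities, an incomplete market leads to a coupled system of quadratic backward stochastic differential equations (BSDEs). In the models with individual stocks and random coefficients of \cite{fz} and \cite{lzz}, such equations are solved for weak interaction, and the $N$-player result of the latter paper also needs a short horizon. In the constrained exponential-utility game of \cite{et}, equilibria can fail to exist, as \cite{fdr} showed. Global results for quadratic systems are available in Markovian settings \citep{xz}, and under restrictions on the strength or the structure of the coupling \citep{hsz,fht}. \cite{wang} obtains existence on a Brownian filtration for systems coming from a two-player game.

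We prove the following results. The first three concern power utilities with $r_i\ne1$ above the threshold just mentioned.
\begin{enumerate}
\item If all $\pi_i>0$, an equilibrium exists in every market with continuous prices in which the expectations in \eqref{eq:complete} are finite for some martingale density (Theorem~\ref{thm:main}). There is no Markov, boundedness or smallness assumption, and the filtration is arbitrary. If all $r_i>1$, only continuity of prices and the existence of a martingale measure are needed.
\item If some $\pi_i<0$, there is a Brownian market with bounded market price of risk and no equilibrium (Theorem~\ref{thm:contrarian}). The sign condition is therefore sharp, up to the boundary case $\min_i\pi_i=0$.
\item Two sufficiently competitive and risk averse players can have a continuum of equilibria (Proposition~\ref{prop:continuum}).
\item Existence can fail for two players with arbitrarily small $\lambda_i>0$ and smooth utilities whose relative risk aversions exceed one (Theorem~\ref{thm:tsirelson}). The example satisfies the standing assumptions of \cite{tanana} except completeness. Its stock has jumps and its risk aversions are unbounded.
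\end{enumerate}

For the first result we construct $2N$ submartingales from the matrix that defines $\pi$ and from its inverse. They yield a priori bounds in the manner of the positive spanning condition of \cite{xz}, and they also control the passage to the limit and the verification. In place of a contraction we use a compactness theorem for processes that can be pasted and then extended backward in time. The second result is a blow-up of the value, as in \cite{fdr}. The fourth has nothing to do with integrability. There the players amplify small changes in each other's wealth in such a way that an equilibrium would solve the equation of \cite{tsirelson}, in the discrete form of \cite{yor}, on the filtration of its noise.

Section~\ref{sec:model} sets up the game, Section~\ref{sec:existence} proves existence, and Section~\ref{sec:failure} contains the negative results. The compactness theorem is in Appendix~\ref{app:compact}, the passage to the limit in Appendix~\ref{app:limit}, and the construction for Theorem~\ref{thm:tsirelson} in Appendix~\ref{app:tsirelson}.

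\section{Model}\label{sec:model}

Let $(\Omega,\F_T,(\F_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions, with $\F_0$ trivial, and write $\Ex_t=\Ex[\,\cdot\mid\F_t]$. The interest rate is zero and the stock prices form an $\R^d$-valued semimartingale $S$. A \emph{wealth process} is a non-negative process $x+\int H\,dS$. As in \cite{ks}, $\mathcal M$ is the set of measures $\Q\sim\PP$ under which all wealth processes are local martingales. We always assume $\mathcal M\neq\emptyset$.

Fix $N\ge2$ and initial wealths $x^i_0>0$. Wealth processes $X^1,\dots,X^N$ with $X^i_0=x^i_0$ and $X^i_T>0$ form a \emph{Nash equilibrium} if, for each $i$, $\Ex[U_i(R^i_T)]<\infty$ and $X^i$ maximizes \eqref{eq:game} among wealth processes starting at $x^i_0$, the others being fixed. An expectation is $-\infty$ if the negative part is not integrable. This is the definition of \cite{tanana}. Equilibrium wealths are strictly positive at all times, being $\Q$-supermartingales.

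From any time $t$ on, player $i$ can \emph{imitate} the others by putting a fraction $\mu_i$ of his wealth in each of their portfolios and the rest in the bond. By the inequality of arithmetic and geometric means, this secures $R^i_T\geq R^i_t$.

\begin{assume}\label{ass:power}
For each $i$, $U_i(x)=x^{1-r_i}/(1-r_i)$ with $r_i\neq1$ and $r_i>\mu_i/(1+\mu_i)$.
\end{assume}

Under this assumption put $b_i=(1-r_i)\mu_i$, and let $B$ be the matrix with $B_{ii}=r_i$ and $B_{ij}=b_i$ for $j\ne i$. The marginal utility of player $i$ in his own wealth is
$$F^i(x)=\prod_j(x^j)^{-B_{ij}},\qquad\text{and}\qquad X^iF^i(X)=(R^i)^{1-r_i}.$$
The numbers $D_i=r_i-b_i$ are positive and $b_i/D_i>-1/N$. Hence $\Delta=1+\sum_kb_k/D_k>0$ and
$$(B^{-1})_{ij}=\frac{\one_{\{i=j\}}}{D_i}-\frac{b_i}{\Delta D_iD_j}.$$
Thus $B^{-1}$ has a positive diagonal, and its other entries in row $i$ have the sign of $-b_i$. Define
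\begin{equation}\label{eq:pi}
\pi=B^{-1}\one,\qquad\pi_i=\frac1{\Delta D_i}\Big(1-\sum_j\frac{b_i-b_j}{D_j}\Big),\qquad \kappa=\one-B\one,\qquad\kappa_i=(1-r_i)(1-\lambda_i).
\end{equation}
In the notation of \cite{tanana}, $B=-J_c$ and $\pi=-A$. Note that $B^{-1}\kappa=\pi-\one$. If all $r_i>1$, then $B^{-1}\ge0$ and $\kappa\le0$, so $0<\pi_i\le1$. For $N=2$, player 1 is a contrarian exactly when $r_2<\lambda_1(1-r_1)$.

Inequalities between vectors, and scalar functions of vectors, are understood componentwise.

\section{Existence of Nash equilibria}\label{sec:existence}

In this section Assumption~\ref{ass:power} and the following assumption are in force.

\begin{assume}\label{ass:market}
The process $S$ is continuous, $\pi_i>0$ for all $i$, and some $\Q\in\mathcal M$ has a density process $Z$ with $\Ex[Z_T^{1-\pi_i}]<\infty$ for all $i$.
\end{assume}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:power} and~\ref{ass:market}, a Nash equilibrium exists for every initial wealth vector. In particular, if all $r_i>1$, one exists for all $\lambda_i\in[0,1]$ in every market with continuous prices and $\mathcal M\neq\emptyset$.
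\end{thm}

We first write down a backward equation for the players' values. For a semimartingale $Y$, let $Y^c$ be its continuous local martingale part and $Y^\parallel$ the Kunita--Watanabe projection of $Y^c$ on the stochastic integrals of $S^c$. For an $\R^N$-valued semimartingale $v$, put $v^0=\ln Z$ and $\bar v=(v^0,\dots,v^N)$, and define
$$\bar B=\begin{pmatrix}1&0\\ \kappa&B\end{pmatrix},\qquad M=\bar B^{-1}\bar v^\parallel,\qquad K^i=\frac12\Big(\big\langle(v^i)^\parallel\big\rangle-\sum_{j=0}^N\bar B_{ij}\langle M^j\rangle\Big).$$
The rows of $\bar B$ sum to one. Given a predictable $\rho$ with values in $[0,1]$, we call $v$ a \emph{$\rho$-solution} if $v_T=0$ and
\begin{equation}\label{eq:bsde}
\exp\Big(v^i-\int_0^\cdot\rho\,dK^i\Big)\ \text{ is a local martingale},\qquad i=1,\dots,N.
\end{equation}
A \emph{solution} is a $\rho$-solution with $\rho\equiv1$.

Let $\beta=(\beta_0,\dots,\beta_N)$ have sum one. We call $\beta$ \emph{concave} if $\beta\ge0$, and \emph{$i$-convex} if $\beta_j\le0$ for all $j\neq i$. The monomial $m_\beta(p)=\prod_jp_j^{\beta_j}$ is then concave, respectively convex, on $(0,\infty)^{N+1}$. The sign of $\pi$ enters through the next lemma.

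\begin{lem}\label{lem:vectors}
For each $i\ge1$ there are vectors $\beta^{i,+}$ and $\beta^{i,-}$, one of which is $e_i$, such that:
\begin{enumerate}
\item[(a)] $\beta^{i,+}$ and $\bar B^\top\beta^{i,+}$ are $i$-convex, while $\beta^{i,-}$ and $\bar B^\top\beta^{i,-}$ are concave;
\item[(b)] $\beta^{i,\pm}_0\in\{0,1-\pi_i\}$;
\item[(c)] if $u\in\R^N$ and $\pm\beta^{i,\pm}\cdot(0,u)\le0$ for all $i$ and both signs, then $u=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $e_i$ is both concave and $i$-convex. Its image $\bar B^\top e_i$ is $i$-convex if $r_i>1$ and concave if $r_i<1$. Put $\gamma=(1-\pi_i)^+$ if $r_i>1$ and $\gamma=-(\pi_i-1)^+$ if $r_i<1$. Then $\gamma+\pi_i>0$, and the second vector is
$$\beta=\frac{\big(\gamma,(B^{-1})_{i1},\dots,(B^{-1})_{iN}\big)}{\gamma+\pi_i},\qquad \bar B^\top\beta=\frac{(\gamma+\pi_i-1)e_0+e_i}{\gamma+\pi_i}.$$
These two are concave if $r_i>1$ and $i$-convex if $r_i<1$. This gives (a) and (b).

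In (c), let $y=B^{-1}u$ and $s=\sum_jy^j$. The hypothesis gives $y^i(D_iy^i+b_is)=y^iu^i\le0$, so $y^i=-\vartheta_ib_is/D_i$ with $\vartheta_i\in[0,1]$. Summing over $i$ yields $s(1+\sum_i\vartheta_ib_i/D_i)=0$. The second factor is positive, so $s=0$ and $y=0$.
\end{proof}

Define
$$\Psi(u,z)=\Big(\pm\exp\big(\beta^{i,\pm}\cdot(\ln z,u)\big)\Big)_{i,\pm}\in\R^{2N},\qquad G_t=\Ex_t\Big[1+Z_T+\sum_iZ_T^{1-\pi_i}\Big].$$
By Lemma~\ref{lem:vectors}(c),
\begin{equation}\label{eq:rigid}
\Psi(u,z)\le\Psi(u',z)\quad\Longrightarrow\quad u=u'.
\end{equation}
We call $v$ \emph{regular} if each component of $\Psi(v,Z)$ is a submartingale bounded in absolute value by $G$.

\begin{lem}\label{lem:apriori}
Every bounded $\rho$-solution is regular. There is an adapted c\`adl\`ag process $\Gamma$ such that $|v|\le\Gamma$ for every regular $v$ with $v_T=0$.
\end{lem}

\begin{proof}
Let $\beta=\beta^{i,\pm}$, $\alpha=\bar B^\top\beta$, $P=e^{\bar v}$ and $\Phi=m_\beta(P)$. For a vector $Y$ of continuous local martingales, put $q_\beta(Y)=\langle\beta\cdot Y\rangle-\sum_j\beta_j\langle Y^j\rangle$. This process is given by the Hessian of $m_\beta$, so it increases if $\beta$ is $i$-convex and decreases if $\beta$ is concave. We have $2\sum_{j\ge1}\beta_jK^j=q_\alpha(M)-q_\beta(\bar v^\parallel)$. By It\^o's formula and \eqref{eq:bsde}, $\Phi$ is therefore a local martingale plus
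$$\frac12\int\Phi_-\Big(\rho\,dq_\alpha(M)+(1-\rho)\,dq_\beta(\bar v^\parallel)+dq_\beta(\bar v^c-\bar v^\parallel)\Big)+\sum\big(\Delta\Phi-\nabla m_\beta(P_-)\cdot\Delta P\big).$$
For $\beta^{i,-}$ all these terms decrease, so the positive process $\Phi$ is a supermartingale. For $\beta^{i,+}$ they increase. In that case $\beta_0\le0$, so $Z^{\beta_0}\le G$ by Jensen's inequality. Since $v$ is bounded, $\Phi$ is of class (D). It is thus a submartingale, and $\Phi_t\le\Ex_t[Z_T^{\beta_0}]\le G_t$.

To bound the supermartingales, let $\eta=\bar B^{-1}\bar v$, so that $\ln\Phi=\alpha\cdot\eta$. We have $\eta^0=\ln Z\le\ln G$. If the largest coordinate of $\eta$ has index $i\ge1$, then $\eta^i\le(\bar B^\top\beta^{i,+})\cdot\eta\le\ln G$. Hence all coordinates of $\eta$ are at most $\ln G$, and so is $\alpha\cdot\eta$ for concave $\alpha$.

Finally, a regular $v$ with $v_T=0$ satisfies $\pm\beta^{i,\pm}\cdot\bar v_t\le\pm\ln\Ex_t[Z_T^{\beta_0^{i,\pm}}]$. By Lemma~\ref{lem:vectors}(c), $|u|$ is at most a constant times $\max_{i,\pm}\pm\beta^{i,\pm}\cdot(0,u)$. This gives $\Gamma$.
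\end{proof}

\begin{prop}\label{prop:verify}
If $v$ is a regular solution, then $X^i=x^i_0\,\mathcal E(M^i)/\mathcal E(M^0)$ is a Nash equilibrium, and the expected utility of player $i$ is $e^{v^i_0}U_i(R^i_0)$.
\end{prop}

\begin{proof}
The continuous process $S$ is a $\Q$-local martingale, so $S=S_0+S^c-\langle S^c,M^0\rangle$ by Girsanov's theorem. If $M^j=\int H^jdS^c$, then $X^i=x^i_0\,\mathcal E(\int(H^i-H^0)\,dS)$, which is a wealth process.

Put $y^j=\ln\mathcal E(M^j)$ and $K^0=0$. For $j=0,\dots,N$, the local martingale $\exp(v^j-v^j_0-K^j)$ factorizes as $\mathcal E((v^j)^\parallel)\,e^{w^j}$, where $e^{w^j}$ is a local martingale orthogonal to $S^c$. By the definition of $K$,
\begin{equation}\label{eq:split}
\bar v=\bar v_0+\bar By+w.
\end{equation}
All processes $e^{y^j+w^k}$ are local martingales. So is $\tilde XY^i$ for every wealth process $\tilde X$, where $Y^i=e^{y^0+w^i}$. From \eqref{eq:split} and $v_T=0$ we get $F^i(X_T)=C^iY^i_T$ with $C^i=e^{v^i_0}F^i(x_0)$.

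We claim that $\Lambda=X^iY^i/x_0^i=e^{y^i+w^i}$ is a martingale. Let $\beta=\beta^{i,+}$, $\alpha=\bar B^\top\beta$ and $\Phi=e^{\beta\cdot\bar v}$. For small $\varepsilon>0$, both $\alpha'=(1+\varepsilon)e_i-\varepsilon\alpha$ and $\beta'=(1+\varepsilon)e_i-\varepsilon\beta$ are probability vectors. By \eqref{eq:split},
$$\Lambda^{1+\varepsilon}(\Phi_0/\Phi)^\varepsilon=e^{\alpha'\cdot y+\beta'\cdot w}\le\sum_{j,k}\alpha'_j\beta'_k\,e^{y^j+w^k}.$$
Since $\Phi\le G$, it follows that $\Ex[\Lambda_\tau^{1+\varepsilon}G_\tau^{-\varepsilon}]\le\Phi_0^{-\varepsilon}$ for all stopping times $\tau$. H\"older's inequality gives $\Ex[\Lambda_\tau\one_E]\le(\Ex[G_\tau\one_E]/\Phi_0)^{\varepsilon/(1+\varepsilon)}$ for every event $E$. Hence $\Lambda$ is of class (D), which proves the claim.

Now $U_i(R^i_T)=C^iX^i_TY^i_T/(1-r_i)$ has the stated expectation. By concavity, replacing $X^i$ by $\tilde X$ raises the utility by at most $C^iY^i_T(\tilde X_T-X^i_T)$, whose expectation is non-positive.
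\end{proof}

To approximate \eqref{eq:bsde}, take the clock $C=1-\exp(-\operatorname{tr}\langle S^c\rangle)$ and write $d\langle S^c\rangle=\sigma^2dC$ with $\sigma$ predictable and symmetric. If $Y^\parallel=\int H\,dS^c$, put $z(Y)=\sigma H$. Then $dK^i=k^i(z(\bar v))\,dC$ for fixed quadratic forms $k^i$. Let $\mathcal A_n$ be the set of bounded processes that are $\rho$-solutions for some $\rho$ equal to one on $\{|z(\bar v)|\le n\}$. These sets decrease in $n$.

\begin{lem}\label{lem:paste}
The set $\mathcal A_n$ is non-empty. If $v,v'\in\mathcal A_n$, $t\in[0,T]$ and $E\in\F_t$, then some element of $\mathcal A_n$ equals $\one_Ev+\one_{E^c}v'$ on $[t,T]$.
\end{lem}

\begin{proof}
Pasting preserves \eqref{eq:bsde} on $[t,T]$. So it suffices to find a bounded process satisfying \eqref{eq:bsde} on $[0,t]$, with an admissible $\rho$ and a given bounded $\F_t$-measurable terminal value $\xi$.

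Take compactly supported Lipschitz functions $\rho_n$ and $\varphi$ with values in $[0,1]$, where $\rho_n(z)=1$ for $|z|\le n$ and $\varphi$ is supported in $(0,\infty)^N$. The driver
$$f^i(P,H)=\varphi(P)\rho_n(z)P^ik^i(z),\qquad z=\big(z(v^0),H^1/P^1,\dots,H^N/P^N\big),$$
is bounded and uniformly Lipschitz. Map $(P,H)$ to $P'_s=\Ex_s[e^\xi-\int_s^tf(P,H)\,dC]$ and $H'=z(P')$. For differences of two inputs, It\^o's formula gives
$$\Ex\int_0^te^{aC}\Big(\frac a2|\delta P'|^2+|\delta H'|^2\Big)dC\le\frac2a\,\Ex\int_0^te^{aC}|\delta f|^2dC .$$
For large $a$ the map is thus a contraction. At its fixed point $P$ is bounded and $f^i=h^iP^i$, where $|h^i|\le c_n$ with $c_n$ independent of $\varphi$. Then $P^i\exp(-\int h^idC)$ is a martingale, so $P^i>0$ and $|\ln P^i|\le\|\xi\|_\infty+c_n$. Choose $\varphi$ equal to one on this box and take $v=\ln P$.
\end{proof}

\begin{prop}\label{prop:limit}
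Let $\mathbb D$ be the set of rational multiples of $T$ in $[0,T]$. If $v^n\in\mathcal A_n$ and $v^n_t$ converges almost surely for each $t\in\mathbb D$, then a regular solution exists.
\end{prop}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:apriori} and~\ref{lem:paste}, Theorem~\ref{thm:compact} applies to the sets $\mathcal A_n$. Propositions~\ref{prop:limit} and~\ref{prop:verify} then give an equilibrium. If all $r_i>1$, then $0<\pi_i\le1$ and the moment condition holds for every $\Q\in\mathcal M$.
\end{proof}

\section{Failure of existence and uniqueness}\label{sec:failure}

\subsection{A contrarian player}

\begin{thm}\label{thm:contrarian}
Let Assumption~\ref{ass:power} hold and let $\pi_i<0$ for some $i$. There is a market on a Brownian filtration, with one continuous stock and a bounded market price of risk, that has no Nash equilibrium for any initial wealth vector.
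\end{thm}

The market will be closed at certain times while information keeps arriving. Let $W$ be a Brownian motion generating the filtration, and let $t_k=(1-2^{-k})T/2$. A \emph{plan} consists of a finite stopping time $\nu$ of $(\F_{t_k})_{k\ge0}$ and a bounded $\F_{t_\nu}$-measurable variable $s\ge0$. The market is open on $(t_k,t_{k+1}]$ for even $k<\nu$, and on $(T/2,T]$. While it is open,
$$dS=S(\theta\,dt+dW),\qquad\theta_t=2\sqrt{s/T}\,\one_{\{t>T/2\}},$$
and otherwise $S$ is constant. The density $Z=\mathcal E(-\int\theta\,dW)$ has moments of all real orders. Put $c=B(\pi^2-\pi)$.

\begin{lem}\label{lem:recursion}
For any Nash equilibrium in this market, the variables $v^j_t=\ln\Ex_t[(R^j_T/R^j_t)^{1-r_j}]$ are finite, $v_{t_\nu}=sc$, and on $\{k<\nu\}$
\begin{equation}\label{eq:recursion}
v_{t_k}=\ln\Ex_{t_k}\big[e^{v_{t_{k+1}}}\big]\quad(k\text{ odd}),\qquad v_{t_k}=B\ln\Ex_{t_k}\big[e^{B^{-1}v_{t_{k+1}}}\big]\quad(k\text{ even}).
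\end{equation}
\end{lem}

\begin{proof}
The variable $\Lambda=(R^j_T)^{1-r_j}$ is integrable, by definition if $r_j<1$ and by imitation if $r_j>1$. Over a closed period the recursion is the tower property.

Let $(t,t']$ be an open period and $Y=X^j_{t'}Z_{t'}/(X^j_tZ_t)$. By martingale representation, player $j$ can multiply his terminal wealth by any $\F_{t'}$-measurable $\varphi>0$ with $\Ex_t[\varphi Y]=1$. The choice $\varphi=1/\Ex_t[Y]\ge1$ shows that $\Ex_t[Y]=1$. Taking $\varphi=1+\varepsilon(\psi-\Ex_t[\psi Y])$ with $\psi$ bounded and differentiating at $\varepsilon=0$ gives $\Ex_{t'}[\Lambda]=Y\Ex_t[\Lambda]$. For all players together this reads $v_{t'}-v_t=B\ln(X_{t'}/X_t)+\ln(Z_{t'}/Z_t)\one$. Solving for $X_{t'}/X_t$ and using $\Ex_t[Y]=1$, we obtain
\begin{equation}\label{eq:open}
v_t=B\ln\Ex_t\Big[\exp\big(B^{-1}v_{t'}+(\one-\pi)\ln(Z_{t'}/Z_t)\big)\Big].
\end{equation}
This gives \eqref{eq:recursion} for even $k$, and $v_{T/2}=sc$. The market is closed on $(t_\nu,T/2]$, so $v_{t_\nu}=sc$.
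\end{proof}

For $p\in(0,1)$, define the mixtures that correspond to a closed and an open period:
$$\mathsf C_p(u,u')=\ln\big(pe^u+(1-p)e^{u'}\big),\qquad\mathsf O_p(u,u')=B\,\mathsf C_p(B^{-1}u,B^{-1}u').$$
Let $\mathcal H(\bar s)$ be the smallest set that contains $\{sc:0\le s\le\bar s\}$ and is stable under these operations. Every $u\in\mathcal H(\bar s)$ can be \emph{realized} from any date $t_k$. That is, there is a plan with bounded $\nu\ge k$ and $s\le\bar s$, depending only on the increments of $W$ after $t_k$, for which the recursion of Lemma~\ref{lem:recursion} returns $v_{t_k}=u$. This follows by induction: wait for a period of the right parity, and let its increment choose between two plans with probabilities $p$ and $1-p$.

\begin{proof}[Proof of Theorem~\ref{thm:contrarian}]
\textbf{Step 1: No coordinate of $c$ vanishes.} Put $\pi_0=0$. Since $\sum_k\bar B_{jk}=\sum_k\bar B_{jk}\pi_k=1$,
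$$c_j=\sum_{k}\bar B_{jk}(\pi_k-1)^2=\sum_{k\ne j}\bar B_{jk}(\pi_k-\pi_j)^2-(1-\pi_j)^2 .$$
Use the first expression if $r_j<1$ and the second if $r_j>1$. In both cases $c_j=0$ forces $\pi_k=1$ whenever $\bar B_{jk}\neq0$. This fails for $k=0$ if $\lambda_j<1$, and for $k=i$ if $\lambda_j=1$.

\textbf{Step 2: For large $\bar s$, some coordinate of $B^{-1}u$ is unbounded above on $\mathcal H=\mathcal H(\bar s)$.} Suppose that all $a_j=\sup_{u\in\mathcal H}(B^{-1}u)^j$ are finite. Below, $O(1)$ is uniform in $\bar s$. An equally weighted $\mathsf O$-mixture of $N$ near-maximizers gives $u_*\in\mathcal H$ with $B^{-1}u_*=a+O(1)$.

We claim that $u^j\le u_*^j+O(1)$ for all $u\in\mathcal H$ and all $j$. If $r_j<1$, this holds because row $j$ of $B$ is non-negative. If $r_j>1$, row $j$ of $B^{-1}$ is non-negative and $\mathsf C_{1/2}(u,u_*)=u_*+(u-u_*)^++O(1)$. The definition of $a_j$ then gives $(B^{-1})_{jj}(u^j-u_*^j)^+\le O(1)$, which proves the claim.

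Applying the claim to $u=0$ and $u=\bar sc$, we get $\bar sc/2\le u_*-t\one$ with $t=\frac12\bar s\min_j|c_j|-O(1)$. For large $\bar s$, the point $u=\mathsf C_{e^{-t}}(u_*,\bar sc/2)$ of $\mathcal H$ therefore equals $u_*-t\one+O(1)$. Hence
$$(B^{-1}u)^i=a_i-t\pi_i+O(1)>a_i,$$
a contradiction.

\textbf{Step 3: The market.} Choose $j$ and $u_n\in\mathcal H$ with $(B^{-1}u_n)^j\ge n$. Let $W_{t_1}$ select $n\ge1$ with probability $2^{-n}$, and then realize $u_n$ from $t_1$. For an equilibrium, Lemma~\ref{lem:recursion} would give $\exp((B^{-1}v_0)^j)\ge\sum_n2^{-n}e^n=\infty$, although $v_0$ is finite.
\end{proof}

\subsection{A continuum of equilibria}

\begin{prop}\label{prop:continuum}
Let $N=2$ and let Assumption~\ref{ass:power} hold with $r_i>1$ and $\lambda_i\in(0,1)$. Suppose that
$$\lambda_1\lambda_2(1-1/r_1)(1-1/r_2)>\tfrac12\quad\text{and}\quad\pi_1(1-\pi_1)\ne\pi_2(1-\pi_2).$$
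Then some market of the above form has a continuum of Nash equilibria for every initial wealth vector.
\end{prop}

The conditions hold, for example, for $r=(5,10)$ and $\lambda_1=\lambda_2=0.9$.

\begin{proof}
Let $t>0$, $p'\in(0,1)$ and $p=p'e^{-tr_1}$. There are $a,a'\in\R^2$ with $\mathsf C_p(0,a)=-tBe_1$ and $\mathsf O_{p'}(-tBe_1,a')=0$. The map $\Phi(u)=\mathsf O_{p'}(\mathsf C_p(u,a),a')$ fixes $0$, where its Jacobian is the invertible matrix
$$(p')^2\,B\diag(e^{-t},1)B^{-1}\diag\big(1,e^{t(b_2-r_1)}\big).$$
As $t\to\infty$ and $p'\to1$, the eigenvalues tend to $0$ and to $-b_1b_2/(r_1r_2-b_1b_2)<-1$. Fix parameters for which $0$ is a saddle. Every point $u_0$ of its local unstable curve starts a bounded sequence with $u_n=\Phi(u_{n+1})$.

The points $e^{s(\pi^2-\pi)}$, $s\ge0$, form an arc $\{(x,x^\gamma):0<x\le1\}$ with $0<\gamma\ne1$. The chords from $(1,1)$ fill the region between this arc and the diagonal, and the logarithm of that region is an open cone. So $\bigcup_{\bar s}\mathcal H(\bar s)$ contains an open cone. The mixtures commute with translations. After translating $a$, $a'$ and all $u_n$ by one vector, we may thus assume that $a,a'\in\mathcal H(\bar s)$.

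Consider the following plan. In an even period, continue with probability $p'$ and otherwise go on to realize $a'$. In an odd period, continue with probability $p$ and otherwise go on to realize $a$. Then $\nu<\infty$ almost surely. As long as the plan continues, set $v_{t_{2n}}=u_n$ and $v_{t_{2n+1}}=\mathsf C_p(u_{n+1},a)$. Afterwards use the values that realize $a$ or $a'$. Then \eqref{eq:recursion} holds. Interpolate by $v_t=\ln\Ex_t[e^{v_{t'}}]$ in closed periods and by \eqref{eq:open} in open ones, where $t'$ is the end of the period.

In closed periods $K$ is constant and $e^v$ is a martingale. In open periods $d\bar v^c=d\bar v^\parallel$ and $\exp(\bar B^{-1}\bar v)$ is a martingale. In both cases \eqref{eq:bsde} holds with $\rho=1$. Each path has finitely many active periods, so $v$ is a bounded solution. By Lemma~\ref{lem:apriori} and Proposition~\ref{prop:verify} it gives an equilibrium, whose expected utilities determine $v_0=u_0$.
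\end{proof}

\subsection{Beyond power utilities}

Under power utilities the backward equation does not involve the current wealths, and Lemma~\ref{lem:paste} depends on this. For other utilities the positions react to wealth, and the resulting forward recursion may have no adapted solution.

\begin{thm}\label{thm:tsirelson}
Let $N=2$, $r_i>1$ and $\lambda_i\in(0,1)$, with $(r_1-1)(1-\lambda_1)\neq(r_2-1)(1-\lambda_2)$. For every $\varepsilon>0$ there are utilities and a market with the following properties.
\begin{enumerate}
\item[1)] Each $U_i$ is of class $C^\infty$, and for all $x>0$
$$\big|\ln\big(x^{r_i}U_i'(x)\big)\big|\le\varepsilon,\qquad-xU_i''(x)/U_i'(x)\ge r_i-\varepsilon .$$
\item[2)] There is one stock, which is bounded and moves only by jumps. Some $\Q\in\mathcal M$ has a density with moments of all real orders.
\item[3)] There is no Nash equilibrium for the initial wealth vector $(1,1)$.
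\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:tsirelson}.
\end{proof}

We do not know whether such an example exists with continuous prices or with bounded relative risk aversions. We also leave open the case $\min_i\pi_i=0$ and the extension of Theorem~\ref{thm:main} to prices with jumps.

\appendix

\section{A compactness theorem}\label{app:compact}

\begin{thm}\label{thm:compact}
Let $\mathbb D\subset[0,T]$ be countable, and let $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ be non-empty sets of adapted $\R^N$-valued processes, all bounded by one finite adapted process $\Gamma$. Suppose that for $v,v'\in\mathcal A_n$, $t\in\mathbb D$ and $E\in\F_t$, some element of $\mathcal A_n$ equals $\one_Ev+\one_{E^c}v'$ on $[t,T]$. Then there are $v^n\in\mathcal A_n$ such that $v^n_t$ converges almost surely for every $t\in\mathbb D$.
\end{thm}

The proof combines shrinking sets of continuation values, familiar from stochastic games \citep{mp}, with the classical Mittag-Leffler argument for inverse limits. We use the random subsequence lemma of \cite{kabanov}: an almost surely bounded sequence of $\F_t$-measurable vectors converges almost surely along some $\F_t$-measurable indices $n_1<n_2<\cdots$.

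Closures are taken in probability. A set of random vectors is \emph{$t$-decomposable} if it contains $\one_Eu+\one_{E^c}u'$ whenever it contains $u$ and $u'$ and $E\in\F_t$. Its closure is then stable under pasting along countable $\F_t$-partitions.

\begin{lem}\label{lem:chain}
A chain of non-empty, closed, $t$-decomposable sets $\mathcal K_\alpha$ of $\F_t$-measurable vectors bounded by $\Gamma_t$ has a common element.
\end{lem}

\begin{proof}
For rational $q\in\R^N$, let $d_\alpha(q)=\operatorname{ess\,inf}_{\xi'\in\mathcal K_\alpha}|\xi'-q|$. Choose a decreasing sequence $\mathcal K_{\alpha_n}$ along which $\operatorname{ess\,sup}_\alpha d_\alpha(q)$ is approached for every $q$. Pick $\xi_n\in\mathcal K_{\alpha_n}$ and let $\xi$ be the limit of a random subsequence. Then $\xi$ lies in every $\mathcal K_{\alpha_n}$, so $d_\alpha(q)\le|\xi-q|$ for all $\alpha$ and $q$. Hence $\operatorname{ess\,inf}_{\xi'\in\mathcal K_\alpha}|\xi'-\xi|\le2\inf_q|\xi-q|=0$. By decomposability this infimum is approached along a sequence, so $\xi\in\mathcal K_\alpha$.
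\end{proof}

For finite $F\subset\mathbb D$, let $\mathcal L_F$ be the space of adapted families $(u_t)_{t\in F}$ with $|u_t|\le\Gamma_t$, with the metric $d_F(u,u')=\Ex[1\wedge\max_{t\in F}|u_t-u'_t|]$. For $\mathcal S\subseteq\mathcal L_F$ and $t\in F$, let $\mathcal S|_t$ be the set of restrictions to $F\cap[t,T]$. We call $\mathcal S$ \emph{stable} if it is non-empty and each $\mathcal S|_t$ is $t$-decomposable. Restriction to a subset of $F$ preserves stability.

\begin{lem}\label{lem:stable}
If $(\mathcal S_\alpha)$ is a chain of stable subsets of $\mathcal L_F$, then $\mathcal S=\bigcap_\alpha\overline{\mathcal S_\alpha}$ is stable.
\end{lem}

\begin{proof}
The sets $\mathcal T_t=\bigcap_\alpha\overline{\mathcal S_\alpha|_t}$ are $t$-decomposable and contain $\mathcal S|_t$, and $\mathcal T_{\min F}=\mathcal S$. It suffices to show that each $u\in\mathcal T_{t'}$ extends to an element of $\mathcal T_t$, where $t'$ is the successor of $t$ in $F$. For $t=\max F$ we let $u$ be the empty family.

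The sets $\mathcal K_\alpha=\{\xi:(\xi,u)\in\overline{\mathcal S_\alpha|_t}\}$ are closed and $t$-decomposable. To see that $\mathcal K_\alpha$ is non-empty, take $(\xi_n,u_n)\in\mathcal S_\alpha|_t$ with $u_n\to u$ almost surely, and an $\F_t$-measurable subsequence along which $\xi_n$ converges. Each $(\xi_{n_j},u_{n_j})$ lies in $\overline{\mathcal S_\alpha|_t}$, and so does the limit. Lemma~\ref{lem:chain} now gives the extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let finite sets $F_k$ increase to $\mathbb D$. The restriction of $\mathcal A_n$ to $F_k$ is stable. By Lemma~\ref{lem:stable}, so is the intersection $\mathcal S^0_k$ over $n$ of the closures of these restrictions.

Consider all sequences of closed stable sets $\mathcal S_k\subseteq\mathcal S_k^0$ such that restriction maps $\mathcal S_{k+1}$ into $\mathcal S_k$. The sequence $(\mathcal S^0_k)$ is one of them. By Lemma~\ref{lem:stable} and Zorn's lemma there is a minimal one. Replacing every $\mathcal S_k$ by the closure of the restriction of $\mathcal S_{k+1}$ gives another such sequence. By minimality, that restriction is dense in $\mathcal S_k$.

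We can therefore choose $u^k\in\mathcal S_k$ successively with $d_{F_k}(u^{k+1},u^k)\le2^{-k}$, and then $v^k\in\mathcal A_k$ with $d_{F_k}(v^k,u^k)\le2^{-k}$. For $t\in\mathbb D$ we get $\sum_k\Ex[1\wedge|v^{k+1}_t-v^k_t|]<\infty$, which implies almost sure convergence.
\end{proof}

\section{Passage to the limit}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
All processes are held constant after $T$. Let $\tilde v_t=\lim_nv^n_t$ for $t\in\mathbb D$. By Lemma~\ref{lem:apriori}, $|\tilde v|\le\Gamma$ and $\Psi(\tilde v,Z)$ is a submartingale on $\mathbb D$ dominated by $G$. Up to sign, the processes $e^{\tilde v^i}$ are among its components. Hence the right limits of $\tilde v$ define an adapted c\`adl\`ag process $v$ with $v_T=0$. Write $\Psi^n=\Psi(v^n,Z)$ and $\Psi^\infty=\Psi(v,Z)$.

\textbf{Step 1: $v^n_\tau\to v_\tau$ almost surely for every stopping time $\tau\le T$.} Take stopping times $\tau_m\downarrow\tau$ with finitely many values in $\mathbb D$ and $\tau_m>\tau$ on $\{\tau<T\}$. By optional sampling and dominated convergence,
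$$\limsup_n\Psi^n_\tau\le\Ex_\tau\big[\Psi(\tilde v_{\tau_m},Z_{\tau_m})\big].$$
The right-hand side tends to $\Psi^\infty_\tau$ in $L^1$. By \eqref{eq:rigid}, the only cluster point of the bounded sequence $v^n_\tau(\omega)$ is $v_\tau(\omega)$. In particular $v$ is regular, and so it is a semimartingale.

\textbf{Step 2: $v^n_{\tau-}\to v_{\tau-}$ almost surely for every predictable $\tau>0$.} By \eqref{eq:bsde}, each $e^{v^{n,i}}$ has a continuous compensator. It is a sub- or supermartingale of class (D), so $e^{v^n_{\tau-}}=\Ex[e^{v^n_\tau}\mid\F_{\tau-}]$. By Step 1, $v^n_{\tau-}$ converges to an $\F_{\tau-}$-measurable limit $u$. Let $\tau_m$ announce $\tau$. In the inequality $\Psi^n_{\tau_m}\le\Ex_{\tau_m}[\Psi^n_{\tau-}]$, let first $n$ and then $m$ tend to infinity. This gives $\Psi(v_{\tau-},Z_{\tau-})\le\Psi(u,Z_{\tau-})$, so $u=v_{\tau-}$ by \eqref{eq:rigid}.

\textbf{Step 3: Uniform convergence.} Fix a component of $\Psi$, and let $A$ be the increasing compensator of that component of $\Psi^\infty$. For $\varepsilon>0$ and $j\ge1$ the times $\tau_j=\inf\{t:A_t\ge j\varepsilon\}$ are predictable and positive. Put $\tau_0=0$. On $\{\tau_{j-1}\le t<\tau_j\}$,
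$$\Psi^n_t\le\Ex_t[\Psi^n_{\tau_j-}]\le\Psi^\infty_t+\varepsilon+\Ex_t\big|\Psi^n_{\tau_j-}-\Psi^\infty_{\tau_j-}\big|.$$
By Step 2 and Doob's inequality, the last term tends to zero uniformly in probability. Since $\PP(\tau_j\le T)\to0$, we get $\sup_t(\Psi^n_t-\Psi^\infty_t)^+\to0$ in probability. Pass to a subsequence along which this holds almost surely for all components. For any times $t_n$, each cluster point $(u,u',z)$ of $(v^n_{t_n},v_{t_n},Z_{t_n})$ then has $z>0$ and $\Psi(u,z)\le\Psi(u',z)$, so $u=u'$. Thus $v^n\to v$ uniformly, almost surely.

\textbf{Step 4: The equation.} Let $Y^n=e^{v^{n,i}}-e^{v^i}$. By regularity, $Y^n=L^n+A^n$ with martingales $L^n$ and finite variation processes $A^n$ such that $\Ex[|L^n_T|+\int_0^T|dA^n|]$ is bounded in $n$. We use Burkholder's weak-type inequality \citep[see][]{bichteler}: for predictable $|H|\le\varepsilon$,
$$\PP\Big(\Big|\int_0^TH\,dL^n\Big|>a\Big)\le c\,\varepsilon\,\Ex|L^n_T|/a,$$
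with $c$ universal. Taking $H=Y^n_-\one_{\{|Y^n_-|\le\varepsilon\}}$ and using Step 3, we find that $\int_0^TY^n_-\,dY^n\to0$ in probability. Integration by parts gives $[Y^n]_T\to0$.

Since $\int_0^T|z(Y^n)|^2dC\le[Y^n]_T$, along a further subsequence $z(\bar v^n)\to z(\bar v)$ in $L^2(dC)$ almost surely. In particular, the functions $|z(\bar v^n)|^2$ are uniformly $dC$-integrable on almost every path. As $\rho^n=1$ where $|z(\bar v^n)|\le n$, the processes $I^n=\int\rho^nk^i(z(\bar v^n))\,dC$ converge uniformly to the process $K^i$ associated with $v$. So $\sup_n|I^n|$ is continuous. Stop when it reaches a given level. The stopped local martingales $\exp(v^{n,i}-I^n)$ are dominated by a multiple of the stopped $G$, so they and their limit are martingales. Hence $v$ is a solution.
\end{proof}

\section{Proof of Theorem~\ref{thm:tsirelson}}\label{app:tsirelson}

We keep $B$, $F$ and $\pi$ as defined from $r_i$ and $\lambda_i$, and we assume $\varepsilon<\min_i(r_i-1)$. Other notation introduced here is local. Let $Ly=(y^1-\lambda_1y^2,\,y^2-\lambda_2y^1)$. Then $\ln R=L\ln X$ and $B=I+\diag(r_i-1)L$. The hypotheses and \eqref{eq:pi} give
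$$0<\pi_i<1,\qquad(L\pi)^i=\frac{1-\pi_i}{r_i-1}>0,\qquad\pi_1\ne\pi_2 .$$

The market consists of rounds that accumulate at time zero. Each round detects the sign of a small deviation in the players' wealths and turns it into a much larger deviation. Three consecutive rounds multiply this sign by a fair coin.

\textbf{Step 1: The market.} A \emph{bet} with parameters $Q\in(0,1)$ and $\zeta\in\R$ has outcomes $a$ and $b$, with odds $\PP(a)/\PP(b)=e^\zeta Q/(1-Q)$. The stock moves by a positive multiple of $z$, where $z=1/Q$ in $a$ and $z=-1/(1-Q)$ in $b$. A position $P^i\in(0,1)$ multiplies the wealth of player $i$ by $1+(P^i-Q)z$, which is $P^i/Q$ in $a$ and $(1-P^i)/(1-Q)$ in $b$. With $\logit p=\ln(p/(1-p))$, the \emph{reference position} $P_*$ is defined by
$$\logit P_*=(\logit Q)\one+\zeta\pi.$$
Because $\pi_1\ne\pi_2$, every point of $(0,1)^2$ is the reference position of some bet. Choose three bets, of \emph{types} $j=1,2,3$, such that
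\begin{equation}\label{eq:odds}
\frac{1-P_*^1}{P_*^1}=\lambda_1\lambda_2\,\frac{1-P_*^2}{P_*^2},
\end{equation}
and such that the ratio $P_*^1/P_*^2\in(1,1/(\lambda_1\lambda_2))$ increases strictly with $j$. Each of them has $\zeta\neq0$.

For $m\ge1$, the $m$-th \emph{final bet} has $\logit Q=-m\tau$ and $\zeta=m\tau\varsigma$. Here $\varsigma$ is so large that $\varsigma\pi-\one$ and $L(\varsigma\pi-\one)$ have positive coordinates, and $\tau$ is chosen in Step 2. At its reference position this bet changes $\ln R$ by
\begin{equation}\label{eq:centres}
l_m(a)=m\tau L\one+O(1)\qquad\text{or}\qquad l_m(b)=-m\tau L(\varsigma\pi-\one)+O(1),
\end{equation}
with errors bounded uniformly in $m$ and $\tau$.

Rounds are numbered by $k\ge3n_0$, where $n_0$ is chosen last. Round $k$ takes place in $(T/(k+1),T/k)$, so rounds with larger numbers come earlier. Let $\theta_n$ and $d_k$ be independent fair signs. Block $n$ consists of rounds $3n+2$, $3n+1$, $3n$. Their types are $3,2,1$ if $\theta_n=1$, and $2,3,1$ if $\theta_n=-1$. For $k$ in block $n$, put
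$$q_k=e^{-k^2},\qquad\delta_k=e^{-n^3},\qquad\gamma_k=e^{-k^4},\qquad A_k=\delta_k\gamma_k .$$
Then
\begin{equation}\label{eq:scales}
\delta_ke^{O(k)}=o(q_k),\qquad\gamma_k^2=o(A_{k+1}),\qquad A_{k+1}=o(A_k),\qquad A_k=o(\gamma_k).
\end{equation}
Assign distinct indices $m\le4k$ to the triples $(k,\theta_n,d_k)$. Round $k$ has three dates.
\begin{enumerate}
\item The sign $d_k$ is revealed, together with $\theta_n$ if $k=3n+2$. The stock does not move.
\item With probability $q_k$ there is an \emph{exit}, and the stock moves according to the bet of the current type. Otherwise it moves with $z=\delta_k$. One position $P^i$ is held against all three outcomes.
\item After an exit, the $m$-th final bet takes place, and the stock is constant from then on.
\end{enumerate}
Outcomes are drawn from further independent uniform variables, in such a way that the events triggering exits are independent of all signs. Almost surely only finitely many of these events occur, and only the earliest has an effect. We use the completed filtration generated by all these variables. It satisfies the usual conditions by Kolmogorov's zero-one law. The moves in round $k$ are scaled to be at most $2^{-k}$, so $S$ is bounded.

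Define $\Q$ by changing two probabilities at the exit. The conditional probability of $a$ becomes $Q-(1-q_k)\delta_kQ(1-Q)/q_k$, and the probability of $a$ in the final bet becomes that bet's parameter $Q$. Then $S$ is a bounded $\Q$-martingale, so $\Q\in\mathcal M$. The density is $1$ if there is no exit and $e^{O(k)}$ after an exit in round $k$. Since $q_k=e^{-k^2}$, assertion 2) holds.

\textbf{Step 2: The utilities.} Let $\bar y_k$ be the vector of log-wealths before round $k$ if there has been no exit and the players have always held the reference positions. Within a block $\delta_k$ is constant, so the contribution of a complete block does not depend on the order of its types. Hence $\bar y_k$ depends only on $k$ and the current $\theta_n$.

Let $u(a)$ and $u(b)$ be the resulting values of $\ln R$ after an exit in round $k$, again at the reference position. They differ by $\zeta L\pi$. Fix $h>0$ and $J$ such that, in all rounds, $|u^i(a)-u^i(b)|\ge4h$ and $|u^i(a)|,|u^i(b)|\le J-2h$.

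Let $\psi$ be smooth and non-decreasing, with $\psi(x)=\sgn x$ for $|x|\ge1$, and put $\psi_k(x)=\psi(x/\gamma_k^2)$. Let $\eta>0$ be small, and let $c_0>0$ be the constant defined in Step 6, which depends only on the three types. For the index $m$ of $(k,\theta_n,d_k)$ and $|x|\le h$, define
\begin{align*}
g^m_1(u^1(a)+x)&=-\eta\,\psi_k(x-c_0d_kA_{k+1}),& g^m_2(u^2(a)+x)&=0,\\
g^m_1(u^1(b)+x)&=-\eta\,\psi_k(x-\gamma_k)-\eta\,\psi_k(x+\gamma_k),& g^m_2(u^2(b)+x)&=-\eta\,\psi_k(x).
\end{align*}
Cut these functions off smoothly on $h\le|x|\le2h$ and set them to zero elsewhere. For small $\eta$ and large $n_0$, each $g^m_i$ is supported in $[-J,J]$ and satisfies $|g^m_i|\le2\eta\le\varepsilon$ and $(g^m_i)'\le\varepsilon$.

By \eqref{eq:centres}, we can choose $\tau$ so that, for each $i$, the points $l^i_m(a)$ and $l^i_m(b)$, $m\ge1$, are more than $4J$ apart. Define
$$g_i(x)=\sum_m\Big(g^m_i\big(x-l^i_m(a)\big)+g^m_i\big(x-l^i_m(b)\big)\Big),\qquad U_i'(x)=x^{-r_i}e^{g_i(\ln x)},\qquad U_i(\infty)=0.$$
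Then assertion 1) holds.

From now on suppose that $X$ is an equilibrium. Constants in $O(\cdot)$ do not depend on $\eta$, $k$, $n_0$, $\omega$ or $X$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\eta$ fixed, uniformly in the rest. We fix $\eta$ small and then $n_0$ large.

\textbf{Step 3: First-order conditions.} Put
$$v^i_t=\ln\Ex_t\big[R^i_TU_i'(R^i_T)\big]-(1-r_i)\ln R^i_t,$$
so that $v^i_T=g_i(\ln R^i_T)$. Imitation gives $\Ex_t[U_i(R^i_T)]\ge U_i(R^i_t)$. Both $xU_i'(x)$ and $(1-r_i)U_i(x)$ lie within a factor $e^{2\eta}$ of $x^{1-r_i}$, so $v^i\le6\eta$.

At a date $t$ where the stock moves, let $\chi=X_t/X_{t-}$. Perturb the position at $t$, on an event where it lies in a compact subset of $(0,1)$, and keep all later proportions. Optimality and dominated convergence give the first identity below, and the second follows from the definition of $v$:
\begin{equation}\label{eq:foc}
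\Ex_{t-}\big[e^{v^i_t}F^i(\chi)z\big]=0,\qquad e^{v^i_{t-}}=\Ex_{t-}\big[e^{v^i_t}F^i(\chi)\chi^i\big].
\end{equation}
Put $\sigma=B(\logit P-\logit P_*)$. For a bet with no third outcome, the first identity reads $\sigma=v(a)-v(b)$.

\textbf{Step 4: A final bet.} Let $\ln R=u$ just before the $m$-th final bet. We claim that at this time
\begin{equation}\label{eq:final}
v=w_m+O(\eta),\qquad\text{and}\qquad v^i=w^i_m+g^m_i(u^i)\quad\text{if }u\in[-J,J]^2.
\end{equation}
Here $w_m=O(m)$ is the constant vector given by \eqref{eq:foc} for $P=P_*$ and $g=0$.

We have $|\sigma^i|\le4\eta$, and $\ln p$ and $\ln(1-p)$ are $1$-Lipschitz functions of $\logit p$. This proves the first statement. If $u\in[-J,J]^2$, the terminal values of $\ln R^i$ lie within $2J$ of $l^i_m(a)$ and $l^i_m(b)$, where $g_i$ is a translate of $g^m_i$. With $x=B^{-1}\sigma$, the number $\sigma^i$ is then an increment of $g^m_i$ over a displacement $(Lx)^i$. Hence $\sigma^i(Lx)^i\le\varepsilon((Lx)^i)^2$. Since $\sigma^i=x^i+(r_i-1)(Lx)^i$, we get $x^i(Lx)^i\le0$ for both $i$. Taking the index with the larger $|x^i|$ shows that $x=0$. So $P=P_*$, and the second statement follows.

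\textbf{Step 5: One round.} Suppose there is no exit before round $k$, and let $y_k=\ln X-\bar y_k$ at its start. All positions lie in $(0,1)$ and $X$ is right-continuous at zero, so $y_k=o(1)$.

In the first identity of \eqref{eq:foc}, the outcome without exit contributes $O(\delta_k)$, because $v\le6\eta$. In one of the outcomes $a$ and $b$ the other player's wealth does not fall, so $F^i(\chi)$ is bounded below there. By \eqref{eq:final}, that outcome contributes at least $q_ke^{-O(k)}$ in absolute value. By \eqref{eq:scales} and \eqref{eq:final},
$$\sigma=v(a)-v(b)+o(1)=O(\eta).$$
The deviations of $\ln R$ from $u(a)$ and $u(b)$ are
$$\alpha=L\big(y_k+\ln P-\ln P_*\big),\qquad\beta=L\big(y_k+\ln(\one-P)-\ln(\one-P_*)\big).$$
They are $O(\eta)$, hence smaller than $h$. The exact formula in \eqref{eq:final} therefore gives
\begin{equation}\label{eq:round}
\begin{aligned}
\sigma^1&=\eta\big(\psi_k(\beta^1-\gamma_k)+\psi_k(\beta^1+\gamma_k)-\psi_k(\alpha^1-c_0d_kA_{k+1})\big)+o(1),\\
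\sigma^2&=\eta\,\psi_k(\beta^2)+o(1).
\end{aligned}
\end{equation}
We claim that
\begin{equation}\label{eq:walls}
|\beta^1|\le\gamma_k+\gamma_k^2,\qquad|\beta^2|\le\gamma_k^2 .
\end{equation}
If the $i$-th bound fails, then $\sigma^i\sgn\beta^i\ge\eta/2$ by \eqref{eq:round}. On the other hand, $\beta=-\Xi\sigma+O(\eta^2)+o(1)$ with $\Xi=L\diag(P_*)B^{-1}$. This matrix has positive determinant. Its diagonal entries are positive multiples of
$$r_2P_*^1-\lambda_1\lambda_2(r_2-1)P_*^2>0\qquad\text{and}\qquad r_1P_*^2-\lambda_1\lambda_2(r_1-1)P_*^1>0.$$
A matrix with positive principal minors satisfies $\max_i\sigma^i(\Xi\sigma)^i\ge c|\sigma|^2$ for some $c>0$ \citep{gn}. So if $|\sigma|\ge\eta/2$, some index $i$ has $\sigma^i\beta^i\le-c\eta^2/8$. For this index $|\beta^i|$ is of order $\eta$, so its bound in \eqref{eq:walls} fails and $\sigma^i\beta^i>0$, a contradiction. Thus $|\sigma|<\eta/2$, and \eqref{eq:walls} follows.

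By \eqref{eq:walls}, $P-P_*=O(\gamma_k+|y_k|)$, and in particular $\sigma=o(1)$. If there is no exit in round $k$,
\begin{equation}\label{eq:forward}
y_{k-1}=y_k+\delta_k(P-P_*)+O\big(\delta_k^2|P-P_*|\big).
\end{equation}
Hence $|y_{k-1}|\le(1+O(\delta_k))|y_k|+O(A_k)$. Iterating from arbitrarily early rounds gives $y_k=O(A_{k+1})$.

For the current type define
$$\xi=\frac{\big(1-P_*^1,\ \lambda_2(1-P_*^2)\big)}{1-\lambda_1\lambda_2},\qquad\ell(y)=\frac{y^1}{P_*^1}-\lambda_1\frac{y^2}{P_*^2}.$$
Condition \eqref{eq:odds} says that $\ell(\xi)=0$. Expanding the definitions of $\beta$ and $\alpha$ and using \eqref{eq:walls}, we obtain
\begin{equation}\label{eq:taylor}
P-P_*=\diag(\one-P_*)\,y_k-\beta^1\xi+O(\gamma_k^2),\qquad\alpha^1=\ell(y_k)+O(\gamma_k^2).
\end{equation}
Call round $k$ \emph{decided} if $|\ell(y_k)-c_0d_kA_{k+1}|\ge c_0A_{k+1}$, and let $s_k$ be the sign of $\ell(y_k)-c_0d_kA_{k+1}$. In a decided round, \eqref{eq:taylor} and \eqref{eq:scales} give $\psi_k(\alpha^1-c_0d_kA_{k+1})=s_k$. Since $\sigma=o(1)$, \eqref{eq:round} yields
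$$\psi_k(\beta^1-\gamma_k)+\psi_k(\beta^1+\gamma_k)=s_k+o(1),$$
which forces $\beta^1=s_k\gamma_k+O(\gamma_k^2)$. By \eqref{eq:forward} and \eqref{eq:taylor}, a decided round without exit ends with
\begin{equation}\label{eq:write}
y_{k-1}=-s_kA_k\,\xi+o(A_k).
\end{equation}

\textbf{Step 6: Tsirelson's equation.} Write $\xi_j$ and $\ell_j$ for the objects of type $j$. Since $\xi^1/\xi^2=\lambda_1P_*^1/P_*^2$ increases with the type, $\ell_{j'}(\xi_j)$ has the sign of $j-j'$. Put $c_0=\frac13\min_{j\ne j'}|\ell_{j'}(\xi_j)|$.

Let $E$ be the event that no exit ever occurs. It has positive probability and is independent of all signs. Consecutive rounds have different types. So by \eqref{eq:write}, on $E$ a decided round $k$ of type $j$ is followed by a decided round, of type $j'$ say, with
$$s_{k-1}=s_k\sgn(j'-j).$$
Given the past and the current type, at least one of the two values of $d_k$ makes round $k$ decided. On $E$, a round can be undecided only if all the infinitely many earlier rounds are undecided, which has probability zero. Hence all rounds are decided, almost surely on $E$.

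The sequence of types $1,3,2,1$ preserves the sign, and the sequence $1,2,3,1$ reverses it. Therefore
$$s_{3n}=\theta_n\,s_{3n+3}\qquad\text{on }E,\text{ for all }n\ge n_0.$$
The variable $Y=\one_Es_{3n_0}$ thus equals $\one_E\,\theta_{n_0}\cdots\theta_n\,s_{3n+3}$, and $s_{3n+3}$ is determined before $\theta_n$ is revealed. So flipping any single $\theta_n$ changes $Y$ into $-Y$. It follows that $Y$ has conditional expectation zero given any finite collection of the independent variables that generate $\F_T$. By martingale convergence $Y=0$, which contradicts $|Y|=\one_E$. This proves assertion 3). \qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem[B\"auerle and G\"oll(2023)]{bg} N. B\"auerle and T. G\"oll. Nash equilibria for relative investors via no-arbitrage arguments. \emph{Math. Methods Oper. Res.}, 97:1--23, 2023.

\bibitem[Bichteler(1981)]{bichteler} K. Bichteler. Stochastic integration and $L^p$-theory of semimartingales. \emph{Ann. Probab.}, 9:49--89, 1981.

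\bibitem[Espinosa and Touzi(2015)]{et} G.-E. Espinosa and N. Touzi. Optimal investment under relative performance concerns. \emph{Math. Finance}, 25:221--257, 2015.

\bibitem[Fan et~al.(2026)]{fht} S. Fan, Y. Hu, and S. Tang. Systems of quadratic BSDEs with unbounded terminal data. arXiv:2611.29271, 2026.

\bibitem[Frei and dos Reis(2011)]{fdr} C. Frei and G. dos Reis. A financial market with interacting investors: does an equilibrium exist? \emph{Math. Financ. Econ.}, 4:161--182, 2011.

\bibitem[Fu and Zhou(2023)]{fz} G. Fu and C. Zhou. Mean field portfolio games. \emph{Finance Stoch.}, 27:189--231, 2023.

\bibitem[Gale and Nikaido(1965)]{gn} D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.}, 159:81--93, 1965.

\bibitem[Horst et~al.(2026)]{hsz} U. Horst, E. Schmidek, and H. Zhang. Multidimensional quadratic BSDEs with weak interactions and their applications in mean-field games of controls. arXiv:2606.27640, 2026.

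\bibitem[Kabanov and Stricker(2001)]{kabanov} Yu. Kabanov and C. Stricker. A teachers' note on no-arbitrage criteria. In \emph{S\'eminaire de Probabilit\'es XXXV}, pages 149--152. Springer, 2001.

\bibitem[Kramkov and Schachermayer(1999)]{ks} D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem[Lacker and Zariphopoulou(2019)]{lz} D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance}, 29:1003--1038, 2019.

\bibitem[Liang et~al.(2024)]{lzz} Z. Liang, K. Zhang, and Y. Zhuang. Constrained portfolio game with heterogeneous agents. arXiv:2412.03070, 2024.

\bibitem[Mertens and Parthasarathy(2003)]{mp} J.-F. Mertens and T. Parthasarathy. Equilibria for discounted stochastic games. In \emph{Stochastic Games and Applications}, pages 131--172. Kluwer, 2003.

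\bibitem[Tanana(2023)]{tanana} A. Tanana. Relative performance criteria of multiplicative form in complete markets. arXiv:2303.07941, 2023.

\bibitem[Tsirelson(1975)]{tsirelson} B. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.}, 20:416--418, 1975.

\bibitem[Wang(2026)]{wang} S. Wang. Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762, 2026.

\bibitem[Xing and \v{Z}itkovi\'c(2018)]{xz} H. Xing and G. \v{Z}itkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.}, 46:491--550, 2018.

\bibitem[Yor(1992)]{yor} M. Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields}, 91:135--152, 1992.

\end{thebibliography}}

\end{document}
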